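# Policy Gradient Methods for Designing One Controller That Is Optimal for Several Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many different plants can share one optimal input-output history (IOH) gain, and whether the policy gradient method (PGM) finds such a gain. For generic noise-free plants with $m$ inputs and $r$ outputs, the answer is one for the usual IOH, and $\lceil r/m\rceil$ once the current output is appended to it. In the latter case, $k$ generic plants of total order $N$ share an optimal gain of history length $L$ if and only if $N+(k-1)Lm\le (L+1)r$. Under this inequality, the PGM on the average cost converges linearly from every stabilizing gain. Its limit is a single linear time-invariant controller that attains the state-feedback optimum of every plant, however far apart the plants are. The threshold is also sharp for global convergence: whenever it fails and $L\ge4$, the cost has spurious local minima on an open set of plants. Finally, we give a model-free implementation and an exactly solvable example.

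## 1. Introduction

Since the global convergence of the PGM was proved for the linear quadratic regulator (LQR) [1], much effort has gone into output feedback. Sadamoto and Hirai [2], and also Zhao, Fu and You [3], obtained global convergence for a noise-free plant by feeding back a finite IOH. The histories that a plant can produce fill only a subspace, so part of the gain has no effect on the cost. In [2], this part is a singularity to be projected away. We ask whether it can instead hold the optimal controllers of *other* plants.

Training one controller on several plants is known as multitask learning or domain randomization. The analyses in [4, 5], and in [6] for history-based policies, bound the gap to each plant's optimum by a heterogeneity term. Global convergence to the best compromise is proved for static gains in [7] and for finite impulse response policies in [8]. Both papers require the plants to be close, and ask whether this is fundamental. See also [9, 10] on domain-randomized and federated LQR. In [11], the heterogeneity bias is avoided by learning several controllers.

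On the algebraic side, Ghosh and Byrnes [12] showed that one compensator can place the poles of $\max(m,r)$ generic plants. Reproducing state feedback on several plants by solving one linear equation is an idea from fast output sampling [13]. The difference system of Appendix B is familiar from simultaneous observers [14]. Periodic controllers can be nearly optimal for several continuous-time plants [15]. To our knowledge, the dimensions that allow exact simultaneous optimality, or global convergence of the PGM, have not been determined.

We settle both questions for the cost of [2], which is noise-free and starts after a random warm-up, and thus differs from the costs in [4–8]. Our results are the following.

- We give a rank condition under which the PGM converges globally and linearly to a gain that is optimal for every plant. No closeness of the plants is assumed, and no bias remains.
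- We determine exactly the dimensions for which generic plants share an optimal gain.
- In all other dimensions with $L\ge4$, we construct open sets of plants with spurious local minima, even under white-noise warm-up. For one plant, this shows that the history length required in [2] cannot be shortened in general.
- We show that the learner needs neither a stabilizing initial gain nor the identity of the plant that generated an episode.

*Organization:* Section 2 states the problem. Section 3 proves convergence and gives the threshold. Section 4 treats the model-free case, Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendices.

*Notation:* The stack of $x(t_1),\dots,x(t_2)$ is $[x]^{t_1}_{t_2}$. We write $\sigma_{\min}$, $\|\cdot\|$, $\|\cdot\|_F$ and $\operatorname{sprad}$ for the smallest singular value, spectral norm, Frobenius norm and spectral radius. For a power series $h$, $\|h\|_2^2$ is the sum of its squared coefficients. "Almost every" refers to Lebesgue measure on the matrix entries.

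## 2. Problem Setup

We consider $k$ plants
$$\boldsymbol\Sigma_j:\quad x(t+1)=A_jx(t)+B_ju(t),\quad y(t)=C_jx(t),\qquad j=1,\dots,k,$$
with $x\in\mathbb R^{n_j}$, $u\in\mathbb R^m$ and $y\in\mathbb R^r$. Put $N:=\sum_jn_j$.

**Assumption 1.** Each plant is stabilizable and detectable.

Fix $Q>0$ and $R>0$. Let $X_j$ be the stabilizing Riccati solution of $\boldsymbol\Sigma_j$ for the stage cost $y^\top Qy+u^\top Ru$, and let
$$F_j:=-(R+B_j^\top X_jB_j)^{-1}B_j^\top X_jA_j$$
be the optimal state-feedback gain. The derivative of the Riccati equation at $X_j$ is an invertible Lyapunov operator. Hence $X_j$ and $F_j$ are real analytic in the plant.

### 2.1. Preliminary for Formulation

**Definition 1.** For $L\ge1$ and $d\in\{0,1\}$, the IOH is
$$v(t):=\big([u]^{t-L}_{t-1},\,[y]^{t-L}_{t-1+d}\big)\in\mathbb R^{Lm+(L+d)r}.$$

The choice $d=0$ is the IOH of [2], and $d=1$ appends the current output. The law $u=Kv$ is a dynamic controller, with a feedthrough term if $d=1$.

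For plant $j$, put $z(t):=([u]^{t-L}_{t-1},x(t-L))\in\mathbb R^{Lm+n_j}$. The plant equations define matrices such that
$$z(t+1)=\Theta_jz(t)+\Pi_ju(t),\qquad x(t)=\Gamma_jz(t),\qquad v(t)=\mathcal P_jz(t).$$
The initial vector $z(L)$ consists of the warm-up inputs and $x(0)$. It is random, with second moment $\Phi_j>0$. White-noise warm-up, as in the simulations of [2], means $\Phi_j=I$.

Call $G$ *stabilizing* if $\Theta_j+\Pi_jG$ is Schur. For such $G$, and $u=Gz$, define
$$f_j(G):=\mathbb E\sum_{t\ge L}\big(y^\top Qy+u^\top Ru\big),\qquad V_{j}(G):=\mathbb E\sum_{t\ge L}zz^\top .$$
Otherwise set $f_j(G):=\infty$. The cost is smooth in the gain and the plant on the open set where it is finite. Put $G_j^\star:=F_j\Gamma_j$ and $J_j^\star:=f_j(G_j^\star)$. The next lemma collects single-plant facts, essentially from [1, 2].

**Lemma 1.** *The gain $G_j^\star$ is stabilizing, and the following hold.*

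*i) $f_j(G)-J_j^\star\ge\sigma_{\min}(R)\,\sigma_{\min}(\Phi_j)\,\|G-G_j^\star\|_F^2$.*

*ii) Consider plants converging to a plant that satisfies Assumption 1, and gains for them with bounded costs. Then a subsequence of the gains converges to a stabilizing gain of the limit. In particular, $f_j$ has compact sublevel sets.*

*iii) For stabilizing $G$,*
$$\|\nabla f_j(G)\|_F^2\ge\mu_j\,(f_j(G)-J_j^\star),\qquad \mu_j:=\frac{4\sigma_{\min}(R)\sigma_{\min}^2(\Phi_j)}{\|V_j(G_j^\star)\|}.$$

*Proof.* See Appendix A. ∎

### 2.2. Formulation and Overview of Approach

**Problem 1.** With $J_j(K):=f_j(K\mathcal P_j)$, minimize $J(K):=\frac1k\sum_jJ_j(K)$.

The number $J^\star:=\frac1k\sum_jJ_j^\star$ is a lower bound on $J$. It is the cost of a controller that knows the plant and measures its state. We call $K$ a *common optimal gain* if $J(K)=J^\star$. Put
$$\mathcal P:=[\mathcal P_1,\dots,\mathcal P_k],\qquad G^\star:=[G_1^\star,\dots,G_k^\star].$$

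**Proposition 1.** *A gain $K$ is a common optimal gain if and only if $K\mathcal P=G^\star$. If $d=0$ and $k\ge2$, then for every $L$ and $K$,*
$$J(K)-J^\star\ge\frac{\sigma_{\min}(R)\min_j\sigma_{\min}(\Phi_j)}{2k}\,\|F_1B_1-F_2B_2\|_F^2. \tag{1}$$

*Proof.* The first claim follows from Lemma 1 i). If $d=0$, then $K\mathcal P_j\Pi_j$ is the block of $K$ multiplying $u(t-1)$, whatever $j$ is. On the other hand, $G_j^\star\Pi_j=F_jB_j$. Adding Lemma 1 i) for $j=1,2$ gives (1). ∎

The obstruction in (1) is that a strictly proper controller must react to its own last input before seeing any response to it. This is why we allow $d=1$. Our approach rests on the condition
$$\mathcal P\ \text{has full column rank}. \tag{2}$$
For $k=1$ and $d=0$, this is the observability rank condition of [2].

## 3. Model-Based Policy Gradient Method and its Convergence Analysis

### 3.1. Model-Based Policy Gradient Method

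Given $K_0$ with $J(K_0)<\infty$, the PGM is
$$K_{i+1}=K_i-\alpha\nabla J(K_i),\qquad \nabla J(K)=\tfrac1k\big[\nabla f_1(K\mathcal P_1),\dots,\nabla f_k(K\mathcal P_k)\big]\mathcal P^\top. \tag{3}$$
Let $\mathbb K:=\{K:J(K)\le J(K_0)\}$ and $q:=\sup_{\mathbb K}\|\nabla^2J\|$. By Lemma 1 ii), $\mathbb K$ is closed and $q<\infty$.

**Lemma 2.** *Let $K\in\mathbb K$ and $\alpha\in(0,2/q)$. Then the segment from $K$ to $K':=K-\alpha\nabla J(K)$ lies in $\mathbb K$, and*
$$J(K')\le J(K)-(\alpha-q\alpha^2/2)\|\nabla J(K)\|_F^2.$$

*Proof.* We may assume $\nabla J(K)\neq0$. Taylor's theorem gives the inequality as long as the segment stays in $\mathbb K$. For step sizes in $(0,2/q)$ it gives a strict decrease, so the segment cannot first leave $\mathbb K$ there. ∎

### 3.2. Convergence Analysis

**Theorem 1.** *Assume (2), and put $\mu:=\sigma_{\min}^2(\mathcal P)\min_j\mu_j/k$. Then a common optimal gain exists, and the Polyak–Łojasiewicz inequality*
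$$\|\nabla J(K)\|_F^2\ge\mu\,(J(K)-J^\star) \tag{4}$$
*holds wherever $J$ is finite. For $\alpha\in(0,2/q)$, every iterate of (3) stabilizes all the plants, and for every $j$,*
$$J_j(K_i)-J_j^\star\le k\big(1-\mu(\alpha-q\alpha^2/2)\big)^i\,(J(K_0)-J^\star).$$

*Proof.* By (2), the equation $K\mathcal P=G^\star$ is solvable. By (3),
$$\|\nabla J\|_F^2\ge k^{-2}\sigma_{\min}^2(\mathcal P)\sum_j\|\nabla f_j\|_F^2,$$
so Lemma 1 iii) gives (4). Now apply Lemma 2 and $0\le J_j-J_j^\star\le k(J-J^\star)$. ∎

Under (2), the gradients of different plants lie in independent subspaces and cannot cancel. The constant $\mu$ tends to zero when two plants merge, so Theorem 1 covers a regime complementary to that of [7, 8].

An initial gain can be found by the discount annealing of [16]. Let $J^\gamma$ be the cost with $(\Theta_j,\Pi_j)$ replaced by $\sqrt\gamma(\Theta_j,\Pi_j)$. This discounts the stage cost by $\gamma^{t-L}$.

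**Proposition 2.** *Assume (2). For $S$ large and $\varepsilon>0$ small, start from $K=0$, and for $\gamma=1/S,2/S,\dots,1$ run the PGM on $J^\gamma$, with step size as in Theorem 1, until it is $\varepsilon$-optimal. Then every stage starts at finite cost and terminates, and the final gain stabilizes all the plants.*

*Proof.* See Appendix E. ∎

### 3.3. The Threshold

Comparing the numbers of columns and rows of $\mathcal P$, and recalling (1), suggests the condition
$$N+(k-1)Lm\le(L+d)r,\qquad\text{and } d=1\text{ if }k\ge2. \tag{5}$$
For generic sensors, this count suffices under mild conditions on the dynamics.

**Lemma 3.** *Let $k\ge2$ and assume (5). Suppose that each $(A_j,B_j)$ is reachable, that $\operatorname{rank}B_j=m$, and that no eigenvalue is common to all the $A_j$. Then (2) holds for almost every $(C_1,\dots,C_k)$.*

*Proof.* See Appendix B. ∎

Our main result shows that (5) decides both existence and global convergence.

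**Theorem 2.** *Fix $k,m,r,L,d$ and orders $n_j\ge m$.*

*i) If (5) holds, then almost every tuple of plants satisfies (2). Theorem 1 then applies for all $Q$, $R$ and $\Phi_j$.*

*ii) If (5) fails, then for any given $Q$ and $R$, almost no tuple has a common optimal gain.*

*iii) If (5) fails and $L\ge4$, then there are a diagonal $R$ and a nonempty open set of tuples of minimal plants with the following property. For $Q=I$ and $\Phi_j=I$, the cost $J$ has a local minimizer that is not global. Moreover, for a nonempty open set of $K_0$ and every $\alpha\in(0,2/q)$, the PGM satisfies $\inf_iJ(K_i)>\min J$.*

*Proof.* Condition (2) says that a polynomial minor is nonzero, so one example proves i). For $k\ge2$, use Lemma 3. For $k=1$, take $A_1$ diagonal with distinct entries, and divide the states among the outputs, at most $L+d$ to each. The resulting Vandermonde matrices have full column rank. For ii) and iii), see Appendices C and D. ∎

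**Corollary 1.** *Let $n_j\ge m$ and $d=1$. If $k\le\lceil r/m\rceil$, then almost every tuple has a common optimal gain exactly when*
$$L\ge\frac{N-r}{r-(k-1)m}.$$
*If $k>\lceil r/m\rceil$, then almost no tuple has one for any $L$. The same is true if $d=0$ and $k\ge2$.*

*Proof.* We have $k\le\lceil r/m\rceil$ if and only if $(k-1)m<r$. In that case, rearrange (5). Otherwise $N\ge km>r$, so (5) fails for every $L$, as it does for $d=0$ and $k\ge2$. A countable union of null sets is null. ∎

**Remark 1.** The plants need not have different sensors. If $n_j=n\ge r$, changes of state coordinates turn the $C_j$ of a generic tuple into any prescribed $C$ of full row rank. Hence i) also holds with a common $C$, for almost every $(A_j,B_j)_j$. This includes state feedback, $C=I$.

**Remark 2.** Smooth nonlinear IOH policies do not raise the threshold. If $u=\kappa(v)$ is optimal on every history of every plant and is differentiable at zero, then its derivative there is a common optimal gain.

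## 4. Model-Free Policy Gradient Method and Sample Complexity Analysis

We use the one-point estimator of [17], as in [1, 2]. In each episode a plant is drawn uniformly at random and is *not revealed*. The learner draws $U$ uniformly from the unit Frobenius sphere. After the warm-up, it applies $K_i+\delta U$ for $T$ steps and records the cost $\hat J$. It then replaces $\nabla J(K_i)$ in (3) by the average of $(p/\delta)\hat JU$ over $s$ independent episodes, where $p$ is the number of entries of $K$.

**Theorem 3.** *Assume (2), $J^\star<J(K_0)<\infty$, and finite fourth moments of $z(L)$. Fix a sufficiently small $\alpha>0$. For $\eta\in(0,1)$ and small $\varepsilon>0$, one can choose*
$$\delta\asymp\sqrt\varepsilon,\qquad T,H=O(\log(1/\varepsilon)),\qquad s=O\big(H/(\eta\varepsilon^2)\big)$$
*so that $J(K_H)-J^\star\le\varepsilon$ with probability at least $1-\eta$. The constants depend on the problem data, $K_0$ and $\alpha$.*

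*Proof.* See Appendix E. ∎

## 5. Numerical Example

Let $Q=2I$, $R=5$, $C_1=C_2=I$ and
$$A_1=\begin{bmatrix}2&0\\1&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\0&-2\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$
Then $X_1=\operatorname{diag}(20,2)$, $X_2=\operatorname{diag}(2,20)$, $F_1=[-8/5,\,0]$ and $F_2=[0,\,8/5]$.

No static gain $[\kappa_1,\kappa_2]$ even stabilizes both plants. The first requires $\kappa_1+\kappa_2<-1$, while the second requires $\kappa_1-\kappa_2<-1$ and $|\kappa_1|<1$. By (1), no gain with $d=0$ is optimal for both.

For $d=1$, condition (5) reads $L\ge2$. To check (2) at $L=2$, suppose that two histories sum to zero, and let $\xi$ be the first state of plant 1. The output equations give $\xi(2)=\xi(0)$ and express all other states through $\xi$. The input equations then give $\xi(t+1)=-3\xi(t)$ for $t=0,1$. Hence both histories vanish, and Theorem 1 applies. Since $\mathcal P$ is square, the PGM converges to the unique common optimal gain, which is
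$$u(t)=\tfrac25\big[u(t-1)+u(t-2)-5y_1(t)+3y_2(t)-2y_1(t-1)+2y_2(t-1)\big].$$
Indeed, substitution reduces this law to $u=-\frac85y_1$ on plant 1 and to $u=\frac85y_2$ on plant 2.

## 6. Conclusion

With a feedthrough term, the part of an IOH gain that one plant cannot see can hold the optimal controllers of others, for up to $\lceil r/m\rceil$ generic plants in total. One dimension count decides whether a common optimal gain generically exists. For $L\ge4$, it also decides whether the PGM is generically globally convergent. We have not treated noisy data, or Theorem 2 iii) for $L\le3$.

## Appendix A. Proof of Lemma 1

We drop the index $j$. The law $u=G^\star z=Fx$ drives $x$ and $u$, and hence $z$, to zero. So $G^\star$ is stabilizing. For stabilizing $G$, put $w:=u-Fx=(G-G^\star)z$. Completing the square with the Riccati equation gives
$$f(G)-J^\star=\mathbb E\sum_{t\ge L}w^\top(R+B^\top XB)w. \tag{6}$$
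The term $t=L$ gives i).

For ii), let $h$ be the $\ell_2$ gain of the stable system $z(t+1)=(\Theta+\Pi G^\star)z+\Pi w$. By (6) and the Lyapunov equation for $V(G)$,
$$\operatorname{tr}V(G)\le2\operatorname{tr}V(G^\star)+\frac{2h^2(f(G)-J^\star)}{\sigma_{\min}(R)},\qquad \operatorname{sprad}^2(\Theta+\Pi G)\le1-\frac{\sigma_{\min}(\Phi)}{\|V(G)\|}.$$
The quantities $G^\star$, $V(G^\star)$ and $h$ are continuous in the plant. Together with i), this shows that bounded cost keeps the gains bounded and the spectral radii away from one.

For iii), let $\Psi\ge0$ be the value matrix of $G$. Put $\tilde R:=R+\Pi^\top\Psi\Pi$, $E:=\tilde RG+\Pi^\top\Psi\Theta$ and $\Delta:=G^\star-G$. The gradient and cost-difference identities of [1], valid for any stabilizing gains, read
$$\nabla f(G)=2EV(G),\qquad J^\star-f(G)=\operatorname{tr}\big(V(G^\star)(2\Delta^\top E+\Delta^\top\tilde R\Delta)\big).$$
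Completing the square gives $f(G)-J^\star\le\|V(G^\star)\|\,\|E\|_F^2/\sigma_{\min}(R)$. Since $V(G)\ge\Phi$, iii) follows. ∎

## Appendix B. Proof of Lemma 3

Put $M:=(k-1)m$. Then (5) reads
$$0<N-M\le(L+1)(r-M). \tag{7}$$
Consider the *difference system*: the $k$ plants run side by side, with inputs restricted by $\sum_ju_j=0$ and with output $\sum_jC_jx_j$. It has $N$ states, $M$ inputs and an injective input matrix. Condition (2) says that zero output at times $0,\dots,L$ forces zero state at those times. It suffices to find one output matrix with this property.

The difference system is reachable. Otherwise, there is a left eigenvector $(\eta_1,\dots,\eta_k)\ne0$ of $\operatorname{diag}(A_j)$ for which all the $\eta_jB_j$ are equal. Reachability of the individual plants makes this common value nonzero. Then every $\eta_j$ is nonzero, so the eigenvalue is common to all the $A_j$, a contradiction.

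By the Brunovský form [18], in suitable coordinates the state trajectories are those of $M$ shift registers of total length $N$. Choose $M-1$ outputs to be the last cell of register $i$ minus the first cell of register $i+1$, for $i=1,\dots,M-1$. While these outputs vanish, the registers merge into one, with cells $\nu=0,\dots,N-M$. So there is a scalar sequence $\omega(-(N-M)),\dots,\omega(L)$ such that cell $\nu$ holds $\omega(t-\nu)$ at each time $t=0,\dots,L$.

Let the other $r-M+1$ outputs read the cells
$$\nu_i:=\min\{i(L+1),\,N-M\},\qquad i=0,\dots,r-M.$$
Cell $\nu_i$ reveals $\omega$ on $[-\nu_i,L-\nu_i]$. By (7), these intervals cover all indices. Zero output therefore forces $\omega=0$. ∎

## Appendix C. Preliminary Lemmas for Theorem 2

Here functions take values in $(-\infty,\infty]$. They are finite on an open subset of an affine space, their *domain*, and are continuous there. Such an $f$ *has a trap* if some nonempty compact subset $\mathcal U$ of its domain satisfies
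$$\inf f<\min_{\mathcal U}f<\min_{\partial\mathcal U}f .$$
A minimizer over $\mathcal U$ is then a local minimizer that is not global.

**Lemma 4.** *a) Let $f_\theta(G)$ be such a function jointly in $(\theta,G)$. If $f_{\theta_0}$ has a trap, then so does $f_\theta$ for $\theta$ near $\theta_0$.*

*b) Let $W\ge0$ be continuous on the domain of $f$, and vanish there exactly on an affine subspace $\mathcal A$. If $f|_{\mathcal A}$ has a trap, then so does $f+\Lambda W$ for large $\Lambda$.*

*c) Suppose that finiteness of $f(G',G'')$ does not depend on $G''$, and that $f(G',G'')\ge f(G',0)+\|G''\|_F^2$. If $f(\cdot,0)$ has a trap, then so does $f$.*

*Proof.* a) We have $f_\theta\to f_{\theta_0}$ uniformly on the union of $\mathcal U$ and one point of lower value.

b) Take $\mathcal U\times\mathcal B$, where $\mathcal B$ is a closed ball normal to $\mathcal A$. For small $\mathcal B$, the function $f$ is finite and exceeds $\inf_{\mathcal A}f$ on this set, and it exceeds $\min_{\mathcal U}f$ on $\partial\mathcal U\times\mathcal B$. On the rest of the boundary, $\mathcal U\times\partial\mathcal B$, the function $W$ has a positive minimum. So for large $\Lambda$, $f+\Lambda W>\min_{\mathcal U}f$ on the whole boundary.

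c) Take the product of $\mathcal U$ and a large ball. ∎

Call a real polynomial $\prod_i(1-\lambda_i\zeta)$ *stable* if all $|\lambda_i|<1$. For $g\in\mathbb R^\ell$, put $\chi_g(\zeta):=1-\sum_{i=1}^\ell g_i\zeta^i$. Define $\psi(g):=g_\ell^2\|1/\chi_g\|_2^2$ if $\chi_g$ is stable, and $\psi(g):=\infty$ otherwise.

**Lemma 5.** *If $\ell\ge4$, then for some $c>0$ the restriction of $\psi$ to $\{g_1=c\}$ has a trap.*

*Proof.* First consider the slice $g_1=\sum_i\lambda_i=\ell-1$. Its stable part is bounded and nonempty. There $\psi>0$, because if one $\lambda_i$ vanished, the other $\ell-1$ could not sum to $\ell-1$.

We claim that $\psi\to\infty$ when stable points of this slice approach an unstable point $\bar g$. If $\bar g_\ell\ne0$, this follows from Fatou's lemma. If $\bar g_\ell=0$, the limiting $\lambda_i$ must be $1,\dots,1,0$. Thus $\lambda_1,\dots,\lambda_{\ell-1}\to1$, while $\tau:=\lambda_\ell$ is eventually real and tends to zero. The slice condition gives
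$$\tau=\sum_{i<\ell}(1-\operatorname{Re}\lambda_i)>0 .$$
For $i<\ell$, it follows that $1-|\lambda_i|^2\le2\tau$ and $|1-\lambda_i|^2\le2\tau$, and hence $|1-\lambda_i\bar\lambda_1|^2\le8\tau$. By the Cauchy–Schwarz inequality,
$$\|1/\chi_g\|_2^2\ge\frac{1-|\lambda_1|^2}{|\chi_g(\bar\lambda_1)|^2}\ge\frac1{2\tau\,(8\tau)^{\ell-2}\cdot4}=(8\tau)^{1-\ell}.$$
Since $|g_\ell|/\tau\to1$ and $\ell\ge4$, the claim follows.

So $\psi$ has a minimum $\psi_0>0$ on the slice, and $\mathcal U:=\{\psi\le2\psi_0\}$ is compact in the coordinates $(g_2,\dots,g_\ell)$. For $g_1=c$ slightly below $\ell-1$, we still have $0<\min_{\mathcal U}\psi<\min_{\partial\mathcal U}\psi$. But now $\psi$ vanishes at the stable polynomial $(1-c\zeta/(\ell-1))^{\ell-1}$. ∎

## Appendix D. Proof of Theorem 2 ii) and iii)

Put $M:=(k-1)m$. If (5) fails, one of the following holds:

- (A) $k\ge2$ and $N-M>(L+d)(r-M)$;
- (B) $k\ge2$, $d=0$ and $N-M\le L(r-M)$;
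- (C) $k=1$ and $N>(L+d)r$.

We study $f(G):=\sum_jf_j(G_j)$ on a space $\mathcal L$ of matrices $G=[G_1,\dots,G_k]$. In cases (A) and (C), let $\mathcal L:=\{K\mathcal P\}$. In case (B), let $\mathcal L:=\{G:G_1\Pi_1=\dots=G_k\Pi_k\}$.

Steps 1 and 2 build single-input *cores* with a trap, for $Q=I$ and $R=1$. Step 3 enlarges them to the given dimensions. Step 4 proves iii), and Step 5 proves ii).

**Step 1: the core in cases (A) and (B).** Let $b:=d$ in case (A) and $b:=1$ in case (B). Put $\ell:=L+b$, and take $c$ from Lemma 5.

All core plants are scalar. Plant 1 is $x(t+1)=bu(t)$, and the others are $x(t+1)=ax(t)+u(t)$. Each writes $x$ on one of $r_0:=\min(r,k-1)$ output channels. Plant $j$ uses the private channel $j-1$ if $3\le j\le r_0+1$, and channel 1 otherwise.

The optimal gain $F(a)$ of the plants $j\ge2$ is continuous, with $|a+F(a)|<1$ and $F(0)=0$. So we can choose $a\ne0$ with $F(a)=c$. Write
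$$G_1z(t)=\sum_{i=1}^Lg_iu(t-i)+g_{L+1}x(t-L),\qquad \mathcal A:=\{G\in\mathcal L:G_j=G_j^\star\text{ for }j\ge2\}.$$

*Claim: on $\mathcal A$, the only constraints on $G_1$ are $g_1=c$ and, if $b=0$, $g_{L+1}=ag_L$. In case (A), $\mathcal P$ has full row rank.*

In case (B) this is immediate. In case (A), we find the histories $v(L)$ common to plants 1 and 2.

- If $d=1$, they satisfy $y(t+1)=u(t)=ay(t)+u(t)$ for $0\le t<L$. So they are spanned by the response to an impulse $u(L-1)=1$.
- If $d=0$, they satisfy $y(t+1)=0=ay(t)+u(t)$ for $0\le t<L-1$. So they are spanned by that impulse and by the history with $y(0)=1$, $u(0)=-a$ and all other entries zero.

The maps $\mathcal P_1$ and $\mathcal P_2$ are injective. Their images therefore span a space of dimension $2(L+1)-(2-d)=2L+d$, which consists of all histories of $(u,y_1)$. A pair $(G_1,G_2^\star)$ comes from one gain if and only if the two agree on the common histories. This gives the stated constraints.

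The other plants on channel 1 are copies of plant 2. A plant with a private channel can produce any output history on it, which gives full row rank. That output history determines $z(t)$, except for $u(t-1)$ when $d=0$, whose coefficient is already $c$. So the gain on the private channel can be chosen to give $G_j=G_j^\star$. This proves the claim.

Now take $\Phi_1=\operatorname{diag}(I_L,\Lambda_1)$ and $\Phi_j=\operatorname{diag}(I_L,\Lambda_2)$ for $j\ge2$. Then
$$f=f^0+\Lambda_1W_1+\Lambda_2W+\text{const}.$$
Here $f^0$ is the cost due to the warm-up inputs, and $W_1$ is the cost of plant 1 from $x(0)=1$ with zero warm-up inputs. The term $W\ge0$ is the total excess over the optimal cost of the plants $j\ge2$, from the same initial condition.

We check that $W$ vanishes exactly on $\mathcal A$. If $W=0$, then by (6) each plant $j\ge2$ follows its optimal trajectory, and $G_j-G_j^\star$ annihilates $z(L),\dots,z(2L)$. Write these vectors in the coordinates $([w]^{t-L}_{t-1},x(t-L))$, where $w=u-cx$. We have $w(L-1)=-ca^{L-1}\ne0$, $w(t)=0$ for $t\ge L$, and $x(L)=a^L\ne0$. So the vectors form a triangular basis, and $G_j=G_j^\star$. The converse is clear.

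On $\mathcal A$, the free parameters are $g_2,\dots,g_\ell$, and stability means that $\chi_g$ is stable. From $x(0)=1$, the input of plant 1 is $g_{L+1}$ times the impulse response of $1/\chi_g$. Hence $W_1=2\psi$ if $b=1$, and $W_1=a^2\psi$ if $b=0$. By Lemmas 5 and 4 a), $W_1+f^0/\Lambda_1$ has a trap on $\mathcal A$ for large $\Lambda_1$. By Lemma 4 b), $f$ then has a trap on $\mathcal L$ for large $\Lambda_2$.

**Step 2: the core in case (C).** Let $\zeta$ denote the delay, and put $n_0:=L+d+1$ and $\nu:=L+n_0$. Take the companion realization, of order $n_0$, of
$$a(\zeta)y=\zeta^{n_0}u,\qquad a(0)=1,\quad\deg a\le L+1,$$
with $\Phi_1=I$. An IOH gain is a controller $D(\zeta)u=E(\zeta)y$, where $D(0)=1$, $\deg D\le L$ and $E\in\operatorname{span}(\zeta^{1-d},\dots,\zeta^L)$. Its closed-loop polynomial is
$$\chi:=\det\big(I-\zeta(\Theta_1+\Pi_1K\mathcal P)\big)=aD-\zeta^{n_0}E=1+\chi_1\zeta+\dots+\chi_\nu\zeta^\nu .$$

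The term $\zeta^{n_0}E$ ranges over $\operatorname{span}(\zeta^{L+2},\dots,\zeta^\nu)$. So $K\mapsto\chi$ is an affine bijection onto the hyperplane on which the coefficient of $\zeta^{L+1}$ in $\chi/a$ vanishes. In particular, $\mathcal P$ has full row rank. The coefficients of $\zeta,\dots,\zeta^{L+1}$ in $1/a$ can be prescribed freely. Hence, for $\epsilon\neq0$, we can realize the hyperplane
$$\varphi(\chi):=\chi_1+\chi_2+\epsilon\chi_{L+1}=c$$
by a plant that depends continuously on $c\in\mathbb R$.

Let $\mathcal S$ be the bounded, open and connected set of stable $\chi$, and put $\mathcal S^-:=\mathcal S\cap\{\chi_1<0\}$. Let $c^0$, $c^-$ and $c^+$ be the suprema of $\varphi$ over $\mathcal S\cap\{\chi_1=0\}$, $\mathcal S^-$ and $\mathcal S$, respectively. We have $\chi_2=(\chi_1^2-\sum_i\lambda_i^2)/2$ and $|\chi_2|\le\binom\nu2$. Moreover, $(1\pm\zeta)^\nu$ lie in the closure of $\mathcal S$. Since $\nu>4$, for $\epsilon=0$ this gives
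$$0\le c^0\le\frac\nu2<\binom\nu2-\nu\le c^-\le\binom\nu2<c^+ .$$
Fix a small $\epsilon\ne0$ for which $0\le c^0<c^-<c^+$ still holds.

Take values $c_i\uparrow c^-$ of $\varphi$ on $\mathcal S^-$, with $c_i>c^0$. For the plant with $c=c_i$, the gains with $\chi\in\mathcal S^-$ form a nonempty, open and relatively closed part of the stabilizing set. By Lemma 1 ii), the cost has a minimum $\beta_i$ on this part, and its sublevel set $\mathcal U_i$ there, at level $\beta_i+1$, is compact.

We have $\beta_i\to\infty$. Otherwise, Lemma 1 ii) would give a stable $\chi$ with $\chi_1\le0$ and $\varphi(\chi)=c^-$. Since $c^->c^0$, this $\chi$ would maximize a nonzero linear function over the open set $\mathcal S^-$, which is impossible.

On the other hand, connectedness gives a point of $\mathcal S$ with $\varphi=c^-$. The hyperplanes $\varphi=c_i$ contain points converging to it, so the global minima stay bounded. Hence $\mathcal U_i$ is a trap for large $i$.

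**Step 3: enlarging the core.** We add the inputs $u_2,\dots,u_m$, the missing output channels, and new states. The new states are not coupled to the core states, to $u_1$, or to the core channels. The new inputs and states have identity second moment and are uncorrelated with the core.

- *Delay channels.* In case (A), assign $\min(r,M)-r_0$ new channels to distinct pairs $(j,i)$ with $2\le j\le k$ and $2\le i\le m$. Such a channel reads a state $x(t+1)=u_i(t)$ of plant $j$. So far, each plant uses at most $m\le n_j$ states.
- *Autonomous channels.* In cases (A) and (C), give each channel that is still unused $L+d$ autonomous states with distinct eigenvalues in $(0,1)$. Place these states in any plants with room, each read with coefficient one. In case (A), such channels occur only if $r>M$. There are then $r-M$ of them, and $N-M-1\ge(L+d)(r-M)$ states are available. In case (C), there are $r-1$ of them, and $N-n_0\ge(L+d)(r-1)$ states are available.
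- *Remaining states.* These obey $x(t+1)=0$ and are not measured.

The enlarged plants satisfy Assumption 1. In cases (A) and (C), $\mathcal P$ still has full row rank. Indeed, plant 1 produces all histories of $u_2,\dots,u_m$ with zero output, each delay produces all output histories on its channel, and the autonomous states give invertible Vandermonde matrices.

Split $z=(z',z'')$ into core and new coordinates. The space $\mathcal L$ is a product of three factors: the first row $G'$ acting on $z'$, which ranges over the space $\mathcal L$ of the core; the first row $G''$ acting on $z''$; and the other rows.

Suppose first that the other rows vanish. Then $z''$ evolves autonomously and stably, so stability depends only on $G'$. The cost is the core cost plus the cost due to $z''(L)$. In the latter, the new channels contribute a constant. The input $u_1$ and the core channels contribute at least $\|G''\|_F^2$, and nothing if $G''=0$. Lemma 4 c) therefore gives a trap on this subspace.

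Next take $R=\operatorname{diag}(1,(1+\Lambda)I_{m-1})$. Compared with $R=I$, this adds $\Lambda$ times the expected energy of $u_2,\dots,u_m$. That energy vanishes exactly when the other rows do. By Lemma 4 b), $f$ has a trap on all of $\mathcal L$ for large $\Lambda$.

**Step 4: proof of iii).** Rescale the state coordinates so that $\Phi_j=I$. In cases (A) and (C), the map $K\mapsto K\mathcal P$ is a bijection onto $\mathcal L$. So $J$ has a trap, and by Lemma 4 a) the same holds for all nearby tuples.

In case (B), $\mathcal L$ does not depend on the plants, so $f|_{\mathcal L}$ has a trap for all nearby tuples. Here (5) holds for length $L-1$ with $d=1$. By Theorem 2 i), on a dense open set of tuples, $\ker\mathcal P$ consists exactly of the vectors $(\Pi_ju_j)_j$ with $\sum_ju_j=0$. For these tuples, $\{K\mathcal P\}=\mathcal L$.

In every case, intersect with the dense open set of minimal tuples. The trap $\mathcal U$ gives a local minimizer of $J$ that is not global. Finally, let $K_0\mathcal P$ lie in the interior of $\mathcal U$, with cost below the minimum on $\partial\mathcal U$. By Lemma 2, the segments joining successive iterates cannot cross $\partial\mathcal U$. This proves iii).

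**Step 5: proof of ii).** The tuples satisfying Assumption 1 form an open set of full measure. This set is connected, because scaling the $A_j$ to zero stays inside it. So an analytic function on it is nonzero almost everywhere as soon as it is nonzero somewhere.

If $d=0$ and $k\ge2$, take $A_1=0$ and $\operatorname{tr}A_2>n_2$. Then $F_1=0$, while stability of $A_2+B_2F_2$ forces $\operatorname{tr}F_2B_2<0$. So $F_1B_1\ne F_2B_2$ almost everywhere, and (1) applies.

In the other cases, it suffices to find one tuple that has no common optimal gain and whose $\mathcal P$ has full row rank. For this tuple, the rank of $[\mathcal P^\top,G^{\star\top}]$ exceeds the number of rows of $\mathcal P$. The same then holds almost everywhere, which excludes $K\mathcal P=G^\star$. The constructions and rank computations used below hold for every $L\ge1$.

In case (A) with $d=1$, use Steps 1 and 3 with $a=2$. Plants 1 and 2 share the history generated by $u(L-1)=e_1$, the first unit vector. So a common optimal gain requires $F_1B_1e_1=F_2B_2e_1$. The left side is zero, because $A_1B_1=0$. The right side is nonzero, since otherwise $B_2e_1$ would be an eigenvector of $A_2+B_2F_2$ with eigenvalue $2$.

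In case (C), use Steps 2 and 3 with the hyperplane $\chi_{L+1}=2^\nu$, which contains no stable polynomial. Suppose that $K\mathcal P=F_1\Gamma_1$. The first row of $K$, restricted to the core, would then reproduce a stabilizing state feedback of the core. Its closed-loop polynomial would be stable, a contradiction. ∎

## Appendix E. Proofs of Proposition 2 and Theorem 3

*Proposition 2.* Let $F_j^\gamma$ be the optimal gain of $(\sqrt\gamma A_j,\sqrt\gamma B_j,C_j)$. It is continuous on $[0,1]$, with $F_j^0=0$. The proof of Lemma 1 applies to the discounted problem, with optimum $F_j^\gamma\Gamma_j$. Discounting does not change $\mathcal P$, so Theorem 1 applies to each $J^\gamma$.

The pairs $(\gamma,G)$ of finite cost form a relatively open set. It contains the compact curve $(\gamma,(F_j^\gamma\Gamma_j)_j)$, and hence a uniform neighborhood of that curve. By Lemma 1 i), an $\varepsilon$-optimal gain lies within $O(\sqrt\varepsilon)$ of the curve, uniformly in $\gamma$. So for small $\varepsilon$ and large $S$, it has finite cost at $\gamma+1/S$. Induction from $\gamma=0$ completes the proof. ∎

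*Theorem 3.* By Lemma 1 ii), some $\delta_0$-neighborhood of $\mathbb K$ is mapped by $K\mapsto K\mathcal P$ into a compact set of stabilizing gains. On this neighborhood, $\nabla J$ and $\nabla^2J$ are bounded, and the closed loops decay at a uniform rate $\lambda<1$.

By [17, Lemma 1], $\mathbb E[(p/\delta)J(K+\delta U)U]$ is the average of $\nabla J$ over the ball of radius $\delta$ around $K$. Hence, for $K\in\mathbb K$ and $\delta\le\delta_0$, the error $e$ of the gradient estimate satisfies
$$\|\mathbb Ee\|_F=O(\delta+\lambda^T/\delta),\qquad \mathbb E\|e-\mathbb Ee\|_F^2=O\big(1/(s\delta^2)\big).$$
With the stated parameters, Chebyshev's inequality gives $\|e\|_F^2\le\mu\varepsilon/2$ with conditional probability at least $1-\eta/H$. On this event, for small $\alpha$, the step stays in the neighborhood and
$$J(K_{i+1})\le J(K_i)-\tfrac\alpha2\|\nabla J(K_i)\|_F^2+\tfrac\alpha2\|e\|_F^2 .$$
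By (4),
$$J(K_{i+1})-J^\star-\tfrac\varepsilon2\le\big(1-\tfrac{\alpha\mu}2\big)\big(J(K_i)-J^\star-\tfrac\varepsilon2\big).$$
For $\varepsilon\le J(K_0)-J^\star$, this keeps $K_{i+1}$ in $\mathbb K$. Iterating $H=O(\log(1/\varepsilon))$ times and taking a union bound completes the proof. ∎
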